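# Regression discontinuity design with covariates: a short proof of a corrected limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a short proof is given of a corrected form of the main theorem of Frölich (2007): a two-step estimator of the complier effect in a regression discontinuity design with $L$ covariates is asymptotically normal at rate $n^{-2/5}$. The proof uses one uniform law of large numbers, Taylor's formula and Lindeberg's theorem. With a nonnegative second-order kernel, which gives this rate for $L\le3$, the estimator and its limit are those of the source. With a higher-order kernel the source's statement is false, as a counterexample with $L=4$ shows. If the first step uses local polynomials instead, the same proof covers every $L$, given more than $L/2$ derivatives in the covariates. Three regularity conditions are added throughout: a density bounded below on a regular compact support, uniformly integrable squared residuals, and a logarithm in one bandwidth condition. Without such additions the statement fails.

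## 1 Introduction

In this paper, Theorem 2 of Frölich (2007) is revisited. A regression discontinuity design (RDD) compares units on the two sides of a threshold in a variable $Z$. Hahn, Todd, and van der Klaauw (2001) and Porter (2003) treat the design without covariates. Frölich (2007), called the source below, allows the distribution of covariates $X\in\mathbb R^L$ to jump at the threshold. His estimator fits a regression on each side and averages the difference of the fits over the observed covariates. His theorem says that this average converges at the one-dimensional rate. A journal version is Frölich and Huber (2019). My remarks refer to the main text of the 2007 version.

Averages of nonparametric fits are studied by Newey (1994) and Linton and Nielsen (1995). The usual analysis, as in Heckman, Ichimura, and Todd (1998), linearizes the first step, bounds the remainder at a sufficient rate, and projects a U-statistic.

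None of these steps is needed here, because the fits are linear in the outcomes, with weights that depend only on the regressors. The weights reproduce polynomials exactly, so the bias is a Taylor remainder. The total weight on one residual is, up to a negligible error, a fixed function times a kernel density estimate. Since residuals are conditionally uncorrelated, consistency of that estimate is enough.

These ideas have earlier sources. The decomposition is that of Abadie and Imbens (2006) for matching. Lin, Ding, and Han (2023) showed that total matching weights estimate a density ratio. Lin and Han (2022), the closest work in method, extend this to linear smoothers combined with a separate regression adjustment. Holzmann and Meister (2024) remove matching bias by polynomial fits. Polynomial reproduction and equivalent kernels are standard (Ruppert and Wand 1994, Fan and Gijbels 1996). I combine these ideas for the RDD, and no result of these papers is assumed.

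The theorem cannot be proved exactly as printed, and the version proved here differs from it in three ways.

1. The boundary kernel is written with $|u|$ in place of $u$, which I take to be a misprint.
2. Conditions on the support, the residuals and the bandwidth are added (Assumption R). The last holds automatically on the source's range of power-law bandwidths.
3. The first-step kernel is nonnegative and positive at zero. Bias of order $\lambda>2$ is obtained from local polynomials, an alternative that the source mentions. For its local linear fit with a higher-order kernel, the theorem is false (Proposition 3).

Section 2 covers identification. Section 3 states the limit theorem and explains the changes. The proof of the limit theorem is Appendix A.2.

## 2 RDD with covariates

Put the threshold at $0$. Let $D(z)\in\{0,1\}$ be the potential treatment, $D=D(Z)$ and $Y=DY^1+(1-D)Y^0$. For $\pm z>0$, let $m^\pm(x,z)$ and $d^\pm(x,z)$ be the conditional means of $Y$ and $D$, and let $f^\pm(x,z)$ be the joint density of $(X,Z)$. Values at $z=0$ are one-sided limits, which are assumed to exist. Define

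$$q(x)=f^+(x,0)+f^-(x,0),\qquad t(Y)=\int\big(m^+(x,0)-m^-(x,0)\big)\,q(x)\,dx,$$

and define $t(V)$ in the same way for any linear combination $V$ of $Y$ and $D$.

On the window $|z|<\delta$, a unit has type $\tau_\delta=\mathrm a$ if $D(z)\equiv1$, type $\mathrm n$ if $D(z)\equiv0$, and type $\mathrm c$ (complier) if $D(z)$ switches from 0 to 1 at the threshold. All other units have type $\mathrm o$.

**Theorem 1 (Identification).** *Under Assumption 1 below, $t(D)>0$ and*

$$\gamma:=\lim_{\delta\to0}E\big[Y^1-Y^0\,\big|\,|Z|<\delta,\ \tau_\delta=\mathrm c\big]=\frac{t(Y)}{t(D)}.$$

(Proof in Appendix A.1.)

This is the source's Theorem 1, included to keep the paper self-contained. Write $P^\pm_\delta$ and $E^\pm_\delta$ for conditioning on $0<\pm Z<\delta$.

**Assumption 1.** As $\delta\to0$:

- (i) $P(\tau_\delta=\mathrm c\mid |Z|<\delta)$ stays bounded away from zero.
- (ii) $P(\tau_\delta=\mathrm o\mid |Z|<\delta)\to0$.
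- (iii) $P_\delta^+(\tau_\delta=s\mid X)-P_\delta^-(\tau_\delta=s\mid X)\to0$ for $s=\mathrm a,\mathrm n,\mathrm c$.
- (iv) $E_\delta^+[Y^d\mid X,\tau_\delta=s]-E_\delta^-[Y^d\mid X,\tau_\delta=s]\to0$ for $(d,s)=(1,\mathrm a),(1,\mathrm c),(0,\mathrm n),(0,\mathrm c)$.
- (v) $f^+(\cdot,0)$ and $f^-(\cdot,0)$ are positive on the same set.
- (vi) $F_Z$ has derivative $f_Z(0)>0$ at $0$, and the density of $X$ under $P^\pm_\delta$ converges a.e. to the density $f^\pm(\cdot,0)/f_Z(0)$.
- (vii) $E^\pm_\delta[\,|Y^d|\mid X,\tau_\delta]$ is bounded for $d=0,1$.

Parts (vi) and (vii) give my reading of the source's conditions: the densities converge, and the moments are bounded within types.

## 3 Statistical properties

Fix an integer $\lambda\ge2$, kernels $\kappa,\bar\kappa$ and bandwidths $h,h_z,h_x$. For $u\in\mathbb R$ and $v\in\mathbb R^L$ put

$$\bar K(v)=\prod_{l=1}^L\bar\kappa(v_l),\qquad K(u,v)=1(u>0)\,\kappa(u)\bar K(v).$$

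Let $\bar p(v)$ list the monomials of degree below $\lambda$, starting with 1. Let

$$p(u,v)=(1,u,v')'\ \text{ if }\lambda=2,\qquad p(u,v)=(1,u)'\otimes\bar p(v)\ \text{ if }\lambda\ge3.$$

For a function $\psi(u,v)$ and a point $x$, write $\psi_j=\psi\big(Z_j/h_z,(X_j-x)/h_x\big)$. The first-step fit $\hat V^+(x)$ of a response $V$ is the first coordinate of

$$\arg\min_\theta\sum_{j=1}^n(V_j-\theta'p_j)^2K_j. \tag{1}$$

The fit $\hat V^-(x)$ uses $-Z_j$ in place of $Z_j$. For $\lambda=2$ this is the source's local linear regression.

**Assumption 2.**

- (i) The observations $(Y_i,D_i,Z_i,X_i)$ are iid.
- (ii) For some $\bar z>0$, the functions $m^\pm,d^\pm$ on $\mathbb R^L\times\{0\le\pm z\le\bar z\}$ have $\lambda$ continuous derivatives in $x$ and two in $z$, the highest ones being Hölder continuous. On its support, $f^\pm$ is continuous and has two continuous derivatives in $z$.
- (iii) $\kappa$ and $\bar\kappa$ are Lipschitz probability densities that vanish outside $[-1,1]$. The first is symmetric. The second has mean zero and $\bar\kappa(0)>0$.
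- (iv) $h,h_z,h_x\to0$, $nh\to\infty$ and $N:=nh_zh_x^L\to\infty$.
- (v) The covariance matrix of $(Y,D)$ given $X=x,Z=z$ has one-sided limits at $z=0$.

The source also assumes derivatives of $f^\pm$ in $x$, which are not needed here. The added conditions follow.

**Assumption R.**

- (i) For $|z|\le\bar z$, the densities $f^\pm(\cdot,z)$ vanish off a compact set $\mathcal X$ and are uniformly bounded away from zero on it. The boundary of $\mathcal X$ has measure zero. There is $\rho>0$ such that, for $x\in\mathcal X$ and $0<s\le1$, the set $\{y\in\mathcal X:|y-x|\le s\}$ contains a ball of radius $\rho s$. Any convex body qualifies.
- (ii) The squared residual $(Y-E[Y\mid X,Z])^2$ is uniformly integrable under the conditional laws given $X=x,Z=z$, for $x\in\mathcal X$ and $|z|\le\bar z$.
- (iii) $N/\log n\to\infty$.

### 3.1 Boundary RDD kernel estimator

With $\bar\mu_l=\int_0^1u^l\kappa(u)\,du$, define

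$$k(u)=\frac{\bar\mu_2-\bar\mu_1|u|}{\bar\mu_2/2-\bar\mu_1^2}\,\kappa(u),\qquad\text{so that}\qquad\int_0^1k=1,\quad\int_0^1uk=0. \tag{2}$$

Without the absolute value the two sides would receive unequal mass, and the estimator would average over the wrong mixture of $f^+$ and $f^-$. The estimator is

$$\hat\gamma_{RDD}=\frac{T(Y)}{T(D)},\qquad T(V)=\frac1{nh}\sum_{i=1}^nk(Z_i/h)\big(\hat V^+(X_i)-\hat V^-(X_i)\big). \tag{3}$$

It may be given any value on samples where it is undefined.

**Assumption 3.** $\sqrt{nh^5}\to r<\infty$, $\;h_z/h\to r_z\in(0,\infty)$ and $h_x^{\lambda/2}/h\to r_x<\infty$.

Let $e$ denote a first unit vector. The kernel constants are

$$k_2=\int_0^1u^2k,\qquad R=\int_0^1k^2,\qquad \eta_\alpha=\int v^\alpha J(v)\,dv,\qquad\text{where } J=e'\Big(\int\bar K\bar p\bar p'\Big)^{-1}\bar p\,\bar K.$$

Note that $\int J=1$, and that $J=\bar K$ when $\lambda=2$.

Put $W=Y-\gamma D$, $g^\pm=m^\pm-\gamma d^\pm$, $\Delta(x)=g^+(x,0)-g^-(x,0)$ and $G=t(D)$. Let $\sigma^2_\pm(x)$ be the one-sided limits of $\operatorname{Var}(W\mid X=x,Z=z)$. Whenever (3) is defined,

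$$\hat\gamma_{RDD}-\gamma=T(W)/T(D).$$

**Theorem 2 (Asymptotic distribution of $\hat\gamma_{RDD}$).** *Let Assumptions 1, 2 and R hold.*

*a) $T(D)\to G$ in probability. With probability tending to one, $T(W)=B_n+S_n$, where the bias term $B_n$ and the stochastic term $S_n$ satisfy*

$$(EB_n^2)^{1/2}=O(h^2+h_z^2+h_x^\lambda),\qquad ES_n=0,\qquad\operatorname{Var}S_n=O\Big(\frac1{nh}+\frac1{nh_z}\Big).$$

*b) If Assumption 3 also holds, then $\sqrt{nh}\,(\hat\gamma_{RDD}-\gamma)\to N(\mathcal B,\mathcal V)$ in distribution, where*

$$\mathcal B=\frac rG\int_{\mathcal X}\Big[\frac{k_2}2\Delta\,(f^+_{zz}+f^-_{zz})+r_z^2\frac{k_2}2(g^+_{zz}-g^-_{zz})\,q+r_x^2\sum_{|\alpha|=\lambda}\frac{\eta_\alpha}{\alpha!}(\partial^\alpha\Delta)\,q\Big]dx,$$

$$\mathcal V=\frac R{G^2}\int_{\mathcal X}\Big[\Delta^2q+\frac{q^2}{r_z}\Big(\frac{\sigma_+^2}{f^+}+\frac{\sigma_-^2}{f^-}\Big)\Big]dx,$$

*and all functions are evaluated at $z=0$.* (Proof in Appendix A.2.)

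Part a) is stated for the terms of a decomposition because the ratio itself need not have moments. For $\lambda=2$, the constants $\mathcal B$ and $\mathcal V$ are the source's $\mathcal B_{RDD}$ and $\mathcal V_{RDD}$. To compare them, note that $G$ is $2f_Z(0)$ times the source's denominator and that its coefficients $\omega_1^\pm$ vanish.

Take $h$ and $h_z$ proportional to $n^{-1/5}$, and $h_x$ proportional to $n^\zeta$. All bandwidth conditions, including R(iii), then hold exactly when

$$-\frac4{5L}<\zeta\le-\frac2{5\lambda}.$$

This is the whole range (15) of the source. It is nonempty when $\lambda>L/2$, and the rate is then $n^{-2/5}$.

### 3.2 The added conditions

No part of Assumption R can simply be deleted, although I do not claim that each is the weakest possible.

*Support.* Let $X$ be $N(0,1)$ on the right and $N(0,4)$ on the left, with unit residual variance. Then $\int q^2/f^+=\infty$, so the variance formula is infinite.

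*Residuals.* Take a sharp design with $(X,Z)$ uniform on $[0,1]^L\times[-1,1]$ and $h=h_z=n^{-1/5}$. Given $(X,Z)$, let $Y^0=Y^1$ equal $\pm|Z|^{-5}$ with probability $Z^{10}/2$ each, and $0$ otherwise. The conditional variance is 1, so $\mathcal V>0$. But $nh^{11}\to0$, so with probability tending to one every outcome used by the estimator is zero.

*Logarithm.* Keep this design and let $N\to\infty$ with $N=o(\log n)$. The support contains $n^{4/5-o(1)}$ disjoint cubes of side $3h_x$. Each has probability $n^{-o(1)}$ of containing no observation with $0<Z\le h_z$. These events are pairwise negatively correlated, so by Chebyshev's inequality one of them occurs with probability tending to one. Since $N\to\infty$, the central subcube of side $h_x$ of the first such cube contains a left observation of nonzero weight, again with probability tending to one. The right-hand fit has no data at that point.

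### 3.3 Local linear regression with a higher-order kernel

For $L\ge4$ the source keeps $p=(1,u,v')'$ and takes $\bar\kappa$ of order $\lambda>2$. Then $\int v^2\bar\kappa=0$, so the limiting Gram matrix in (1) is singular. With signed weights, (1) may have no minimizer, and solving the normal equations instead does not help. Let $\tilde\gamma$ be (3) computed from these normal equations. Call it undefined if a required Gram matrix is singular or the denominator is zero.

**Proposition 3.** *Let $L=4$, $h=h_z=n^{-1/5}$ and $h_x=n^{-1/8}$. Let $\kappa$ be as above and $\bar\kappa$ a symmetric Lipschitz kernel of order four, supported on $[-1,1]$. Let $Z,X,Y^1$ be independent, where $Z$ is uniform on $[-1,1]$, $Y^1$ is standard normal, and $X$ has a bounded density that is a positive constant on some cube. Let $Y^0=0$ and $D=1(Z>0)$, so that $\gamma=0$. Then, for some $c>0$ and all large $n$,*

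$$P\big(\tilde\gamma\text{ is undefined or }|\tilde\gamma|\ge c\,n^{-3/10}\big)\ge c.$$

(Proof in Appendix A.3.)

With a smooth density for $X$, this example meets all of the source's assumptions for $\lambda=4$, and it contradicts the rate $n^{-2/5}$. With $X$ uniform on a cube it meets Assumption R, so the added conditions do not remove the problem.

## 4 Conclusions

Under Assumptions 1, 2, 3 and R, the limit law of the boundary RDD estimator follows from exact polynomial reproduction and consistency of the total weights. The argument covers the source's local linear estimator with a nonnegative second-order kernel. With local polynomials and $\lambda>L/2$ it gives the rate $n^{-2/5}$ in every dimension. Higher-order kernels in a local linear fit do not in general give that rate.

## A Appendix

### A.1 Proof of Theorem 1

The argument is the split by types of Imbens and Angrist (1994). By (iii), (iv) and (vii), the two one-sided values of $E[Y^d1(\tau_\delta=s)\mid X=x]$ differ by $o(1)$ for each pair $(d,s)$ in (iv). The value given $|Z|<\delta$ lies between them. Types $\mathrm a$ and $\mathrm n$ therefore cancel, and

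$$E^+_\delta[Y\mid x]-E^-_\delta[Y\mid x]=E\big[(Y^1-Y^0)1(\tau_\delta=\mathrm c)\,\big|\,x,|Z|<\delta\big]+o(1)+O\Big(\sum_\pm P_\delta^\pm(\tau_\delta=\mathrm o\mid x)\Big).$$

All terms are bounded. The left side tends to $m^+(x,0)-m^-(x,0)$. The last term tends to zero in $q$-measure by (ii), (v) and (vi). By Scheffé's lemma, the density of $X$ given $|Z|<\delta$ tends in $L^1$ to $q/(2f_Z(0))$. Integration gives

$$E\big[(Y^1-Y^0)1(\tau_\delta=\mathrm c)\,\big|\,|Z|<\delta\big]\to\frac{t(Y)}{2f_Z(0)}.$$

The same argument for $D$, whose potential outcomes are 1 and 0, gives $P(\tau_\delta=\mathrm c\mid|Z|<\delta)\to t(D)/(2f_Z(0))$. This limit is positive by (i), and division completes the proof. ∎

### A.2 Proof of Theorem 2

Write $a=h_x$ and $b=h_z$. The positive constants $c,C$ and the bounds implicit in $O(\cdot)$ and $o(\cdot)$ are nonrandom and uniform in $x$ and $j$. Call $x$ *interior* if $x+[-a,a]^L\subset\mathcal X$. The points of $\mathcal X$ within $O(a)$ of its boundary have volume $o(1)$. The two sides of the threshold are symmetric, so I work on the right and drop the sign $+$ where possible.

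Let $K^\circ=e'(\int Kpp')^{-1}pK$. The matrix $\int Kpp'$ is block diagonal if $\lambda=2$ and a Kronecker product otherwise. In both cases

$$K^\circ(u,v)=1(u>0)\,k(u)J(v).$$

**Lemma.** *There are events $\Omega_n$ with $P(\Omega_n)\to1$ on which $\hat V(x)=\sum_jw_j(x)V_j$ for all $x\in\mathcal X$. The events and weights depend only on the regressors $(X_i,Z_i)_{i\le n}$, and*

$$\sum_jw_jp_j=p(0,0),\qquad|w_j|\le CK_j/N,\qquad\sum_j|w_j|\le C. \tag{4}$$

*For interior $x$ and monomials $\psi$ of degree at most $\lambda$,*

$$Nw_j=\frac{K_j^\circ}{f(x,0)}+o(1)K_j,\qquad\sum_jw_j\psi_j=\int K^\circ\psi+o(1). \tag{5}$$

*Proof.* For a monomial $\psi$ of degree at most $2\lambda$, let $\langle\psi\rangle=N^{-1}\sum_jK_j\psi_j$. The terms $K_j\psi_j$ are bounded and their variances sum to $O(N)$. With $\delta_n=(\log n/N)^{1/4}\to0$, Bernstein's inequality gives

$$P\big(|\langle\psi\rangle-E\langle\psi\rangle|>\delta_n\big)\le2\exp\big(-c\sqrt{N\log n}\big).$$

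By R(iii), this is smaller than any power of $1/n$. Also, $\langle\psi\rangle$ is Lipschitz in $x$ with constant $Cn/(Na)\le Cn^2$. A union bound over an $n^{-3}$-net of $\mathcal X$ therefore gives events $\Omega_n$ on which, for all such $\psi$ and all $x\in\mathcal X$,

$$\langle\psi\rangle=\int K(u,v)\psi(u,v)f(x+av,bu)\,du\,dv+o(1). \tag{6}$$

By R(i) and $\bar\kappa(0)>0$, we have $\bar K(v)f(x+av,bu)\ge c$ for $v$ in some ball of fixed radius inside $[-1,1]^L$. The integral of $\kappa(u)pp'$ over $(0,1)$ times such a ball is positive definite and continuous in the centre of the ball. By compactness, $\hat S=\langle pp'\rangle\ge cI$ on $\Omega_n$ for large $n$.

The least squares weights are $w_j=e'\hat S^{-1}p_jK_j/N$, which gives (4). For interior $x$, (6) reads $\langle\psi\rangle=f(x,0)\int K\psi+o(1)$, which gives (5). ∎

**Step 1: Decomposition.** Take $\Omega_n$ to serve both sides. Let $V$ be $W$ or $D$, with conditional means $g^\pm$, jump $\Delta$ and residuals $\varepsilon_j$. Let $\nu$ put mass $k(Z_i/h)/(nh)$ at each $X_i$, and let $|\nu|$ use $|k|$ instead. On $\Omega_n$ define

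$$\beta(x)=\sum_jw_j(x)g(X_j,Z_j)-g(x,0),\qquad A_j=\int w_j\,d\nu,$$

and set both to zero off $\Omega_n$. On $\Omega_n$ we have the identity

$$T(V)=\int\Delta\,d\nu+\int(\beta^+-\beta^-)\,d\nu+\sum_j(A_j^+-A_j^-)\varepsilon_j. \tag{7}$$

For a nonrandom bounded function $\varphi$, the integral $\int\varphi\,d\nu$ is an iid sum. By (2) and Taylor's formula in $z$,

$$E\int\varphi\,d\nu=\int_{\mathcal X}\varphi\Big[q+\frac{h^2k_2}2(f^+_{zz}+f^-_{zz})+o(h^2)\Big],\qquad\operatorname{Var}\int\varphi\,d\nu\le\frac C{nh}\int_{\mathcal X}\varphi^2. \tag{8}$$

The variance bound also holds for $|\nu|$, and $E\int|\varphi|\,d|\nu|\le C\int_{\mathcal X}|\varphi|$. In particular $E[|\nu|(\mathcal X)^2]\le C$.

**Step 2: Bias.** For $0<u\le1$ and $v\in[-1,1]^L$, linear interpolation in $z$ gives

$$g(x+av,bu)=(1-u)\,g(x+av,0)+u\,g(x+av,b)+\tfrac12b^2(u^2-u)\,g_{zz}(x,0)+o(b^2).$$

Expanding the first two terms in $v$ gives

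$$g(x+av,bu)=\pi(u,v)+\tfrac12b^2u^2g_{zz}(x,0)+a^\lambda\sum_{|\alpha|=\lambda}\frac{v^\alpha}{\alpha!}\partial^\alpha g(x,0)+o(b^2+a^\lambda). \tag{9}$$

Here $\pi$ is a linear combination of the $v^\alpha$ and $uv^\alpha$ with $|\alpha|<\lambda$, and $\pi(0,0)=g(x,0)$.

If $\lambda\ge3$, then (4) gives $\sum_jw_j\pi_j=g(x,0)$. If $\lambda=2$, the terms $uv_l$ of $\pi$ are left over. Their coefficients are

$$a\,[\partial_lg(x,b)-\partial_lg(x,0)]=O(ab)=O(a^2+b^2). \tag{10}$$

This is immediate when $g$ is jointly $C^2$, and the note after the proof derives it from Assumption 2(ii) alone. The weighted sums of the $uv_l$ are bounded by (4). For interior $x$ they are $o(1)$ by (5), since $\int K^\circ uv_l=0$.

Applying the weights to (9) now shows that $|\beta|\le C(b^2+a^\lambda)$ on $\mathcal X$. For interior $x$ it gives, on $\Omega_n$,

$$\beta(x)=\frac{b^2k_2}2g_{zz}(x,0)+a^\lambda\sum_{|\alpha|=\lambda}\frac{\eta_\alpha}{\alpha!}\partial^\alpha g(x,0)+o(b^2+a^\lambda).$$

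The non-interior points have $|\nu|$-mass $o_p(1)$. By (8),

$$\int\beta\,d\nu=\int_{\mathcal X}\Big[\frac{b^2k_2}2g_{zz}+a^\lambda\sum_{|\alpha|=\lambda}\frac{\eta_\alpha}{\alpha!}\partial^\alpha g\Big]q+o_p(b^2+a^\lambda). \tag{11}$$

**Step 3: Part a).** Put $I_j=1(0<Z_j\le b)$ and $M=nha^L$. By (4),

$$nb\,|A_j|\le CI_j\rho_j,\qquad\text{where }\rho_j=a^{-L}\int\bar K\Big(\frac{X_j-x}a\Big)\,d|\nu|(x).$$

Condition on $(X_j,Z_j)$. Observation $j$ contributes at most $C\,1(|Z_j|\le h)/M$ to $\rho_j$. By the bounds of Step 1, the other observations contribute a sum with mean $O(1)$ and variance $O(1/M)$. Hence

$$E\sum_jA_j^2\le\frac C{(nb)^2}\Big(nb+\frac{nb}M+\frac{nh}{M^2}\Big)=C\Big(\frac1{nb}+\frac1{nhN}+\frac1{nhN^2}\Big).$$

Given all regressors, the $\varepsilon_j$ are independent and centred, with bounded variances. For any coefficients $c_j$ that depend only on the regressors, it follows that

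$$E\Big(\sum_jc_j\varepsilon_j\Big)^2\le C\,E\sum_jc_j^2. \tag{12}$$

Write (7) as $T(V)=t(V)+B_n+S_n$, with

$$B_n=E\!\int\!\Delta\,d\nu-t(V)+\int(\beta^+-\beta^-)\,d\nu,\qquad S_n=\int\!\Delta\,d\nu-E\!\int\!\Delta\,d\nu+\sum_j(A^+_j-A^-_j)\varepsilon_j.$$

The orders in a) follow from (8), the bound on $\beta$, and (12). Taking $V=D$ gives $T(D)\to G$ in probability. For $V=W$ we have $t(W)=0$ by Theorem 1. This proves a).

**Step 4: Part b).** Let $V=W$. Under Assumption 3, $M\to\infty$, so $E[\rho_j^2\mid X_j,Z_j]\le C$.

Suppose that $X_j+[-2a,2a]^L\subset\mathcal X$. Then every $x$ with $w_j(x)\ne0$ is interior and has $f(x,0)=f(X_j,0)+o(1)$. On $\Omega_n$, (5) gives

$$nb\,A_j=I_j\Big[k(Z_j/b)\frac{\hat q_j}{f(X_j,0)}+o(1)\rho_j\Big],\qquad\text{where }\hat q_j=a^{-L}\int J\Big(\frac{X_j-x}a\Big)\,d\nu(x).$$

Given $(X_j,Z_j)$, the density estimate $\hat q_j$ has mean $q(X_j)+o(1)$ and variance $O(1/M)$. This follows from (8), since observation $j$ itself contributes $O(1/M)$. Define

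$$\bar A_j=\frac{I_j\,k(Z_j/b)}{nb}\,\frac{q(X_j)}{f(X_j,0)}.$$

The conditional mean of $1_{\Omega_n}(nb)^2(A_j-\bar A_j)^2$ is thus $o(1)I_j$ for such $X_j$. It is $O(1)I_j$ on the remaining boundary strip, whose volume is $o(1)$. So $E\sum_j1_{\Omega_n}(A_j-\bar A_j)^2=o(1/(nb))$, and (12) gives

$$\sqrt{nh}\,S_n=\sum_i(\xi_i-E\xi_i)+o_p(1),\qquad\xi_i=\frac{k(Z_i/h)\Delta(X_i)}{\sqrt{nh}}+\sqrt{nh}\,(\bar A_i^+-\bar A_i^-)\varepsilon_i.$$

The $\xi_i$ are iid, and $n(E\xi_i)^2=O(h)$. The cross terms in $E\xi_i^2$ vanish because $E[\varepsilon_i\mid X_i,Z_i]=0$ and $\bar A_i^+\bar A_i^-=0$. A change of variables and dominated convergence give

$$nE\xi_i^2\to R\int_{\mathcal X}\Delta^2q+\frac R{r_z}\int_{\mathcal X}q^2\Big(\frac{\sigma_+^2}{f^+}+\frac{\sigma_-^2}{f^-}\Big)=G^2\mathcal V.$$

Since $|\xi_i|\le C(nh)^{-1/2}(1+|\varepsilon_i|)\,1(|Z_i|\le Ch)$, Lindeberg's condition follows from R(ii). Hence $\sqrt{nh}\,S_n\to N(0,G^2\mathcal V)$.

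By (8), (11) and Assumption 3, $\sqrt{nh}\,B_n\to G\mathcal B$ in probability. Division by $T(D)\to G$ proves b). ∎

*Note on (10).* A classical doubling argument avoids any assumption on mixed derivatives. Let $\mathsf X_s$ and $\mathsf Z_s$ be the forward differences of step $s$ in $x_l$ and $z$, and put $Q(s)=s^{-2}\mathsf X_s\mathsf Z_sg(x,0)$. We have the identity

$$\mathsf X_{2s}\mathsf Z_{2s}-4\mathsf X_s\mathsf Z_s=\mathsf X_s^2\mathsf Z_{2s}+2\mathsf X_s\mathsf Z_s^2.$$

It gives $Q(2s)-Q(s)=O(s^\vartheta)$, where $\vartheta>0$ is a Hölder exponent of $\partial_l^2g$ and $g_{zz}$. Summing over dyadic scales shows that $Q$ is bounded. Hence $\partial_lg(x,b)-\partial_lg(x,0)=bQ(b)+O(b)=O(b)$.

### A.3 Proof of Proposition 3

The proof shows that the weights have poles in $x$, and that some evaluation point falls close to one. Keep the notation of A.2, now with $p=(1,u,v')'$ and $N=n^{3/10}$. Three standard facts are used.

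- *Kolmogorov's criterion.* Continuous processes $\mathbb G_n$ on a cube in $\mathbb R^4$ are tight in the uniform norm if they are tight at one point and $E|\mathbb G_n(t)-\mathbb G_n(s)|^6\le C|t-s|^6$.
- *Gaussian support.* Let $\mathbb W$ be white noise and $\phi\in L^2$. A continuous process $t\mapsto\int F_t\,d\mathbb W$ on a cube has positive probability of lying in any given uniform neighbourhood of $t\mapsto\int F_t\phi$.
- *Lévy's inequality.* Independent symmetric random vectors satisfy $P(\max_i|\xi_i|>s)\le2P(|\sum_i\xi_i|>s)$ (Ledoux and Talagrand 1991, Proposition 2.3).

**Good cells.** In the cube where the density is constant, pack of order $a^{-4}$ disjoint cubes $x_0+a[-2,2]^4$. Call their centre parts $x_0+a[-1,1]^4$ *cells*. In a cell write $x=x_0+at$. Partition $\hat S$ into blocks for $(1,u)$ and $v$, and put

$$H(t)=\sqrt N\,(\hat S_{22}-\hat S_{21}\hat S_{11}^{-1}\hat S_{12}),\qquad y(t)=\sqrt N\,\hat S_{21}\hat S_{11}^{-1}e.$$

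The $v$-block of $\hat S^{-1}e$ is then $-H^{-1}y$.

The proof of (6) does not use the sign of $K$, so $\hat S_{11}$ has a positive definite limit, uniformly in $t$. The blocks $\hat S_{21}$ and $\hat S_{22}$ have mean zero, because the first two moments of $\bar\kappa$ vanish. After scaling by $\sqrt N$ they satisfy Lindeberg's condition and, by Rosenthal's moment inequality, Kolmogorov's criterion. So $(H,y)$ converges weakly, in the uniform norm and up to positive constant factors, to

$$\Big(\int\kappa(u)\bar K(v-t)\,(v-t)(v-t)'\,d\mathbb W,\ \ \int k(u)\bar K(v-t)\,(v-t)\,d\mathbb W\Big),$$

where $\mathbb W$ is white noise on $(0,1)\times[-2,2]^4$.

The functions $\kappa$ and $k$ are linearly independent in $L^2(0,1)$. Choose $(\phi_1,\phi_2)$ biorthogonal to $(\kappa,k)$, and let

$$\phi(u,v)=\phi_1(u)\big(v_1^3/3+v_2^2+v_3^2+v_4^2\big)+\phi_2(u)\,v_1^3.$$

The moments of $\bar\kappa$ of orders 1, 2, 3 and 5 vanish, and the fourth does not. After rescaling $\phi_1$ and $\phi_2$, the path corresponding to $\phi$ is therefore $H_0(t)=\operatorname{diag}(t_1,1,1,1)$, $y_0(t)=e$.

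Call a cell *good* if the following hold for all $t\in[-1,1]^4$:

- $\|H-H_0\|\le1/10$ and $|y-e|\le1/10$;
- $\hat S_{11}\ge cI$ and $N^{-1}\sum_jK_j^2p_jp_j'\ge cI$;
- the enclosing cube contains at most $CN$ observations with $0<Z_j\le b$.

The first property has probability bounded below, by weak convergence and Gaussian support. The others have probability tending to one, by the Bernstein argument for (6). All cells have the same law. Hence, with probability at least $c$, a fraction at least $c$ of the cells is good.

**Poles.** In a good cell fix $t_2,t_3,t_4$. The smallest eigenvalue of $H$ changes sign between $t_1=-1/2$ and $t_1=1/2$. So $H(t^*)\xi=0$ for some $t^*$ on this segment and some unit vector $\xi$. Then $|H_0(t^*)\xi|\le1/10$, which gives $|\xi_1|\ge0.99$ and $|y(t)'\xi|\ge1/2$ for all $t$.

In a good cell $H$ is symmetric and $C\sqrt N$-Lipschitz. Where $\hat S$ is invertible, the vector $w(x)=(w_j(x))_j$ therefore satisfies

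$$|w(x)|\ge\frac{c\,|\hat S^{-1}e|}{\sqrt N}\ge\frac{c\,|H^{-1}y|}{\sqrt N}\ge\frac{c\,|y(t)'\xi|}{\sqrt N\,|H(t)\xi|}\ge\frac c{N\,|t_1-t_1^*|}.$$

Put $s_n=nh/N$. Where $\hat S$ is singular, let $w(x)$ put weight $s_n$ on one observation in the kernel window of $x$, or be zero if that window is empty. This convention does not change $\tilde\gamma$ where it is defined. Now $|w(x)|\ge cs_n$ on a fraction at least $1/(nh)$ of every good cell.

**Averaging.** Let $\Lambda=\sum_ik(Z_i/h)\,w(X_i)$. Condition on all $Z_i$ and on the $X_j$ with $Z_j>0$, which fixes the function $w$. With probability at least $c$, the conditioning variables satisfy all of the following:

- a fraction at least $c$ of the cells is good;
- at least $c\,nh$ left observations have $|k(Z_i/h)|\ge c$;
- $\sum_i|k(Z_i/h)|\le Cnh$.

Work on this event. Form $\Lambda^*$ by replacing the left covariates $X_i$ with independent copies $X_i^*$. With probability at least $1/2$ given $X_i$, the windows of $X_i$ and $X_i^*$ are disjoint, and then $|w(X_i)-w(X_i^*)|\ge|w(X_i)|$.

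So at least $c\,nh$ of the independent symmetric summands of $\Lambda-\Lambda^*$ each have norm above $cs_n$ with probability at least $c/(nh)$. Lévy's inequality gives $P(|\Lambda-\Lambda^*|>cs_n)\ge c$. Hence $P(|\Lambda|>cs_n)\ge c$, with a smaller $c$.

Where $\tilde\gamma$ is defined, $\hat Y^-=\hat D^-=0$ and $\hat D^+=1$. Therefore

$$\tilde\gamma=\frac{\sum_j\Lambda_jY_j^1}{\sum_ik(Z_i/h)}.$$

Given all regressors, the numerator is $N(0,|\Lambda|^2)$. With probability at least $c$, then, either $\tilde\gamma$ is undefined or $|\tilde\gamma|\ge cs_n/(nh)=c\,n^{-3/10}$. ∎
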